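\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\CF}{{\mathcal C}}
\newcommand{\RF}{{\mathcal R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\vspace{0.35cm}\noindent{\bf #1}}
\newcommand{\sect}[2]{\par\vspace{0.55cm}\noindent #1 {\bf #2}}

\begin{document}

\begin{center}
{\bf Three Rows Suffice, and Two Need Not, for Convergence of Exchangeable Sums\\
to Mixtures of Strictly $\alpha$-Stable Laws}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1pc}

\begin{abstract}
\noindent The central limit theorems of Fortini, Ladelli and Regazzini for exchangeable arrays concern the joint
convergence of the normed sums in infinitely many rows. We determine how far this number can be lowered. Let the
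limit be a nondegenerate mixture of strictly stable laws of a fixed index $\alpha$, with characteristic functions
$\exp(-Wu^\alpha)$ for $u>0$, where $W$ is a complex random variable. Convergence of three rows to the corresponding
marginal forces convergence of all rows, with no assumption on moments, tails or norming constants. Two rows are
enough if $\arg W$ is constant, or if $P(|W|>x)=o(x^{-2})$. The main result is a lower bound. If $\alpha<2$ and the
law of $W$ dominates a positive multiple of $|w|^{-4}dw$ far out in some sector, then there is an array in which two
rows converge to the marginal of the mixture and three rows do not converge at all. Thus three cannot be replaced by
two, nor $o(x^{-2})$ by $O(x^{-2})$. When the limit is not required to be a mixture of stable laws, no fixed finite
number of rows is enough.

\vspace{0.3cm}\noindent{\bf AMS classification:} 60F05, 60G09, 60E07
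\end{abstract}

\sect{1.}{Motivations and organization of the paper.}
The central limit problem for exchangeable random variables (r.v.'s, for short) goes back to \cite{BCRT}. Gaussian
limits were treated without moment assumptions in \cite{KT}, and mixtures of Gaussians in \cite{JH}. Fortini, Ladelli
and Regazzini \cite{FLR96,FLR} arrange the summands in an infinite array and study the normed sums of all its rows
jointly. In this way the mixing measure of the limit is unique, and necessary and sufficient conditions for
convergence become possible. A single row does not carry the same information. To pass from one row to the array,
Theorems 9--11 of \cite{FLR} add hypotheses on the conditional tails of the summands and, outside the Gaussian case,
are confined to scale mixtures of a symmetric stable law. It is therefore natural to ask how many rows are needed
when nothing is assumed about the summands.

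For the mixtures of stable laws considered in \cite{FLR}, the least number that always works is three. Three rows
suffice (Theorem 1). Two suffice if only the scale is random, or if the mixing measure has tail $o(x^{-2})$
(Theorem 2). For each index $\alpha<2$, two rows fail for every strictly stable mixture whose mixing measure has a
density bounded below by a multiple of $|w|^{-4}$ far out in a sector of the parameter plane (Theorem 3). This
includes mixing measures with tail $O(x^{-2})$. The construction behind Theorem 3 is our main contribution. It
produces laws with random log-periodic oscillations which, as seen from two rows, imitate exactly a random skewness
(a random location, if $\alpha=1$).

The closest earlier results concern exchangeable laws determined by a finite-dimensional marginal. Newman \cite{N1}
showed that four jointly Gaussian coordinates make an infinite exchangeable sequence Gaussian, and that two do so if
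the directing measure is infinitely divisible. Zheng and Zhou \cite{ZZ} removed the last assumption. In \cite{N2},
Newman proves that four coordinates determine any mixture satisfying a completeness condition, and that three do so
under a stronger localization condition. He also notes that such statements yield convergence criteria. They give four
rows for scale mixtures of one strictly stable law and three for Gaussian scale mixtures. Theorem 2 lowers both
numbers to two. This gain is special to normed sums, since by Proposition 1.20 of \cite{N2} two coordinates do not in
general determine a Gaussian scale mixture. The mixtures of Theorem 3 are outside the scope of those criteria. Indeed,
$e^{-wu^\alpha}$ has the same average over concentric discs in the $w$-plane, so completeness fails.

Theorem 3 is also related to a question of Aldous: do the laws of the individual partial sums determine an
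exchangeable sequence? Negative answers are given in \cite{EZ} and \cite{Lin}, the latter also for mixtures of L\'evy
processes. Those examples concern one row. Here two rows must be matched, with one of the two mixtures prescribed and
stable.

Section 2 contains the notation and two preliminary lemmas. The three theorems are stated and proved in Section 3.
Section 4 translates them to a single exchangeable sequence. Section 5 deals with limits which are not mixtures of
stable laws.

\sect{2.}{Methodological background.}
Let $A=\{X_{ij}:i,j\ge1\}$ be an array of exchangeable r.v.'s in the sense of \cite{FLR}: the $X_{ij}$ are
conditionally i.i.d.\ given a random probability measure $p^*$. For real $a_n$ and $0<b_n\to\infty$ put
\[
S_{in}:=\frac1{b_n}\Big(\sum_{j=1}^nX_{ij}-a_n\Big),\qquad {\bf S}_n:=(S_{1n},S_{2n},\dots).
\]
By an {\em exponent} we mean a continuous $\psi:\RR\to\CC$, with $\psi(0)=0$, such that $e^{-\psi}$ is an infinitely
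divisible characteristic function (c.f.). Since $\psi(-u)=\overline{\psi(u)}$, exponents will often be specified only
for $u>0$. For a random exponent $\psi$, let $M(\psi)$ be the law of a sequence which, given $\psi$, is i.i.d.\ with
c.f.\ $e^{-\psi}$. Its $k$-dimensional marginal $M_k(\psi)$ has c.f.\ $E\exp\{-\sum_{l\le k}\psi(u_l)\}$.

Fix $\alpha\in(0,2]$ and set
\[
\theta_\alpha:=\tfrac\pi2\min(\alpha,2-\alpha),\qquad
\Sigma_\alpha:=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta_\alpha\}.
\]
The strictly $\alpha$-stable exponents are the functions $wu^\alpha$ with $w\in\Sigma_\alpha$; see \cite{Sato},
Section 14. A {\em stable mixture of index} $\alpha$ is a law $M(\psi_0)$ with
\begin{equation}\label{psi0}
\psi_0(u)=Wu^\alpha+i\vartheta(u)\quad(u>0),\qquad
\vartheta(u):=\begin{cases}\kappa u&\text{if }\alpha\ne1,\\ \kappa u\log u&\text{if }\alpha=1.\end{cases}
\end{equation}
Here $W$ is a r.v.\ in $\Sigma_\alpha$ and $\kappa$ is a real constant. If $\alpha=1$ we require
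$\re W\ge\pi|\kappa|/2$, so that $\psi_0$ is an exponent. The mixture is {\em strict} if $\kappa=0$, and
{\em nondegenerate} if $M_1(\psi_0)$ is not a point mass. Both classes $(R_1)$ and $(R_2)$ of \cite{FLR} are included.
The scale parameter is $\re W$. For $\alpha\ne1$, $\arg W$ determines the skewness, and for $\alpha=1$, $-\im W$ is
the location.

We say that {\em $k$ rows suffice} for $M(\psi_0)$ if, for all $A$, $(a_n)$ and $(b_n)$, convergence in law of
$(S_{1n},\dots,S_{kn})$ to $M_k(\psi_0)$ implies convergence in law of ${\bf S}_n$ to $M(\psi_0)$.

\head{Example 1.} Let all the $X_{ij}$ be equal to one r.v.\ $X$ with law $M_1(\psi_0)$, and take $a_n=0$, $b_n=n$.
Then ${\bf S}_n=(X,X,\dots)$. Hence one row never suffices when $P(\re W>0)>0$. $\blacksquare$

\vspace{0.2cm}
The first lemma applies the Skorokhod representation to the conditional laws of the sums, a device taken from
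\cite{FLR96}.

\head{Lemma 1.} {\em Let $M(\psi_0)$ be a nondegenerate stable mixture, and let $(S_{1n},\dots,S_{kn})$ converge in
law to $M_k(\psi_0)$. Then every subsequence contains a further subsequence along which ${\bf S}_n$ converges in law
to $M(\psi)$, for some random exponent $\psi$. For each $t>0$ there are numbers $B(t)>0$ and $D(t)\in\RR$ such that}
\begin{equation}\label{types}
E\exp\Big\{-t\sum_{l=1}^k\psi(u_l)\Big\}=E\exp\Big\{-t\sum_{l=1}^k\psi_0(B(t)u_l)+iD(t)\sum_{l=1}^ku_l\Big\}
\qquad(u_1,\dots,u_k\in\RR).
\end{equation}
{\em Moreover, $B(t)=1$ and $D(t)=0$ for all $t$ in the multiplicative group generated by $1,\dots,k$.}

\head{Proof.} Let $q_n$ be the conditional law of $(X_{11}-a_n/n)/b_n$ given $p^*$, and let $\pi_n:=q_n^{*n}$. The
mean of $\pi_n$ is the law of $S_{1n}$. These means are tight, hence so are the laws of the random measures $\pi_n$.
Passing to a subsequence and to another probability space, enlarged to carry the $q_n$, we may assume that $\pi_n$
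converges weakly a.s. A weak limit of convolution powers of diverging order is infinitely divisible. If $\psi$ is its
exponent, the c.f.'s $\hat q_n$ satisfy
\begin{equation}\label{powers}
\hat q_n(u)^{m}\to e^{-t\psi(u)}\qquad\text{whenever } m/n\to t;
\end{equation}
see \cite{Feller}, Section XVII.1. The case $m=n$ gives the first assertion.

Now take $m=\lfloor nt\rfloor$. By \eqref{powers}, the r.v.'s
\[
\frac1{b_n}\sum_{j\le m}\Big(X_{ij}-\frac{a_n}n\Big)=\frac{b_m}{b_n}S_{im}+\frac{a_m-ma_n/n}{b_n}\qquad(i\le k)
\]
converge jointly in law to $M_k(t\psi)$. The law $M_1(t\psi)$ is nondegenerate. Otherwise $\psi$ would be nonrandom
and linear, whereas $M_1(\psi)=M_1(\psi_0)$. By the convergence of types theorem, $M_k(t\psi)$ is the image of
$M_k(\psi_0)$ under one increasing affine map applied to every coordinate. The same is true of $M_k(t\psi_0)$, because
$t\psi_0(u)-\psi_0(t^{1/\alpha}u)$ is a nonrandom imaginary multiple of $u$. This proves \eqref{types}.

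By nondegeneracy, $B(t)$ and $D(t)$ are determined by the case $u_2=\dots=u_k=0$. In particular $B(1)=1$ and $D(1)=0$.
For $j\le k$, choose $u_1=\dots=u_j=u$ and the other $u_l$ equal to zero. This gives $B(jt)=B(t)$ and $D(jt)=jD(t)$,
whence the last assertion. $\blacksquare$

\vspace{0.2cm}
To prove that $k$ rows suffice, it is enough to show that every such $\psi$ has the law of $\psi_0$. Put
\[
\Psi(s):=\psi(s^{1/\alpha})-i\vartheta(s^{1/\alpha}),\qquad F_t(s):=e^{-t\Psi(s)}\qquad(s\ge0),
\]
where $\vartheta(0):=0$. Then $|F_t|\le1$ and $F_t(0)=1$. When $B(t)=1$ and $D(t)=0$, formula \eqref{types} says:
\begin{itemize}
\item[$(*)$] The expectation of a product of at most $k$ factors, each of the form $F_t(s)$ or $\overline{F_t(s)}$, is
unchanged if every $F_t(s)$ is replaced by $e^{-tsW}$.
\end{itemize}

\head{Lemma 2.} {\em In} Lemma 1, {\em let $k\ge2$, and suppose that $\Psi(a+b)=\Psi(a)+\Psi(b)$ a.s.\ for all
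$a,b>0$. Then $\psi$ has the law of $\psi_0$.}

\head{Proof.} By continuity, $\Psi(s)=sW'$ for a r.v.\ $W'$ with $\re W'\ge0$. By $(*)$ with $t=1$,
$Ee^{-aW'-b\overline{W'}}=Ee^{-aW-b\overline W}$ for $a,b\ge0$. Thus
\[
Ee^{-x\re W'-iy\im W'}=Ee^{-x\re W-iy\im W}\qquad(x\ge|y|).
\]
For fixed $y$ this extends to all $x>0$ by analyticity. Hence $W'$ and $W$ have the same law. $\blacksquare$

\sect{3.}{The number of rows needed in an array of exchangeable r.v.'s.}
We first prove the upper bounds, and then construct the arrays which show that they are sharp.

\sect{3.1}{Sufficiency of three rows, and of two.}
The following theorem puts no condition on the law of $W$.

\head{Theorem 1.} {\em Three rows suffice for every nondegenerate stable mixture \eqref{psi0} of index
$\alpha\in(0,2]$.}

\head{Proof.} The numbers $2^i3^j$, $i,j\in\ZZ$, are dense in $(0,\infty)$. By Lemma 1 and dominated convergence,
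$(*)$ holds with $k=3$ for all $t>0$. Fix $a,b>0$, and put $p=a/(a+b)$, $q=1-p$ and $\Lambda=Ee^{-2(a+b)\re W}$. By
$(*)$,
\[
E|F_1(a+b)|^2=E\big(F_1(a)F_1(b)\overline{F_1(a+b)}\big)=\Lambda .
\]
By H\"older's inequality and $(*)$,
\[
E|F_1(a)F_1(b)|^2\le\big(E|F_{1/p}(a)|^2\big)^p\big(E|F_{1/q}(b)|^2\big)^q=\Lambda .
\]
Therefore $E|F_1(a)F_1(b)-F_1(a+b)|^2\le\Lambda-2\Lambda+\Lambda=0$. It follows that, a.s., the continuous function
$\Psi(a)+\Psi(b)-\Psi(a+b)$ on $[0,\infty)^2$ takes values in $2\pi i\ZZ$. It vanishes at the origin, hence
everywhere, and Lemma 2 applies. $\blacksquare$

\vspace{0.2cm}
With two rows, Lemma 1 yields $(*)$ only when $t$ is an integer power of $2$. Regular variation of $b_n$ is not
available in advance.

\head{Theorem 2.} {\em Two rows suffice for a nondegenerate stable mixture \eqref{psi0} in each of the following
cases:}
\begin{itemize}
\item[(i)] {\em $x^2P(|W|>x)\to0$ as $x\to\infty$;}
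\item[(ii)] {\em $W=ce^{i\varphi_0}$, where $\varphi_0$ is constant and $c\ge0$ is an arbitrary r.v., and $\kappa=0$
if $\alpha=1$.}
\end{itemize}

\head{Proof.} (i) Fix $a,b>0$ and let $t=2^{-j}\to0$. By $(*)$ with $k=2$, and since $|1-e^{-z}|\le\min(2,|z|)$ for
$\re z\ge0$,
\begin{align*}
E|F_t(a+b)-F_t(a)-F_t(b)+1|^2&=E|(1-e^{-taW})(1-e^{-tbW})|^2\\
&\le C\,E\min(1,t^4|W|^4)=4Ct^4\int_0^{1/t}x^3P(|W|>x)\,dx=o(t^2).
\end{align*}
Divide by $t^2$. Fatou's lemma gives $E|\Psi(a+b)-\Psi(a)-\Psi(b)|^2=0$, and Lemma 2 applies.

(ii) For $\alpha\neq1$ the constant $\kappa$ can be absorbed in $a_n$, so we may assume $\vartheta=0$. Write
$w_0=e^{i\varphi_0}$. If $\re w_0=0$, then $\alpha=1$ and $E|F_1(s)|^2=1$ for all $s$. In that case $e^{-\psi}$ is
a.s.\ the c.f.\ of a point mass, and $\Psi$ is linear. Assume from now on that $\re w_0>0$. The function
$L(x):=Ee^{-xc}$ is strictly decreasing, by nondegeneracy.

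We first continue $\Psi$ analytically to the half-plane $H:=\{z:\re(zw_0)>0\}$, which contains $(0,\infty)$. Put
\[
\ell(t):=tB(t)^\alpha,\qquad g_t(z):=e^{-\ell(t)zw_0c},\qquad G_t(s):=\exp\{-t\Psi(s)-iD(t)s^{1/\alpha}\}.
\]
By \eqref{types}, $E\big(G_t(s)\overline{G_t(s')}\big)=E\big(g_t(s)\overline{g_t(s')}\big)$ for $s,s'\ge0$. As in
\cite{N2}, we read this identity as an isometry. There is a linear isometry $U_t$, defined on the closed span in $L^2$
of the $g_t(s)$, $s\ge0$, with $U_tg_t(s)=G_t(s)$. In particular $U_t1=1$.

The map $z\mapsto g_t(z)$ is analytic from $H$ to $L^2$, so its values lie in that span by the identity theorem. Hence
$G_t(z):=U_tg_t(z)$ is an analytic $L^2$-valued function on $H$. It has a version with analytic paths: after mapping
$H$ onto the unit disc, its Taylor series converges a.s.\ locally uniformly. The identities $G_1=(G_{2^{-j}})^{2^j}$,
$j\geq 1$, extend from $(0,\infty)$ to $H$. A zero of $G_1$ would thus have infinite order, so there is none.
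Consequently $\Psi$ extends analytically to $H$, and for each $t$ the formula defining $G_t$ holds a.s.\ on $H$.

Let $\Phi(r):=\Psi(r\overline{w_0})$ for $r>0$. If $t$ is an integer power of $2$, the isometries $U_{2t}$ and $U_t$
give
\[
Ee^{-2t\Phi(r)}=L(2tr)=E|e^{-2t\Phi(r)}|.
\]
So $e^{-2t\Phi(r)}>0$ a.s.\ for all such $t$, and $\Phi(r)$ is a.s.\ real. For arbitrary $t$ we have
\[
0<Ee^{-t\Phi(r)}=\exp\{iD(t)r^{1/\alpha}e^{-i\varphi_0/\alpha}\}\,L(\ell(t)r)\qquad(r>0).
\]
This forces $D(t)=0$ unless $\cos(\varphi_0/\alpha)=0$, that is, unless $\alpha<1$ and $\varphi_0=\pm\pi\alpha/2$. In
the exceptional case, after a change of sign, the support of each $M_1(t\psi_0)$ has left endpoint $0$. Then $\psi$ is
a.s.\ the exponent of a subordinator. Hence $D(t)$, the left endpoint of the support of $M_1(t\psi)$, is nondecreasing
in $t$. It vanishes at the powers of $2$, so again $D\equiv0$. In all cases we obtain
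\begin{equation}\label{real}
Ee^{-t\Phi(r)}=L(\ell(t)r),\qquad Ee^{-t\Phi(r)-t\Phi(r')}=L(\ell(t)(r+r'))\qquad(t,r,r'>0).
\end{equation}

Put $v(y):=1/\ell(1/y)$ and $Z_y:=\exp\{-\Phi(v(y))/y\}$. With $p=y/(y+y')$, formula \eqref{real} gives
\begin{equation}\label{geom}
EZ_y=EZ_{y'}=L(1),\qquad E\big(Z_y^pZ_{y'}^{1-p}\big)=L\Big(\frac{v(y)+v(y')}{v(y+y')}\Big).
\end{equation}
By the inequality between the arithmetic and geometric means, $v(y+y')\le v(y)+v(y')$. Since $v(2^j)=2^j$ for
$j\in\ZZ$, we get $v(y)\le y$ for positive dyadic rationals $y$. Then $2^j\le v(y)+v(2^j-y)$, with $2^j>y$, gives
$v(y)=y$. For dyadic rationals $y,y'$ the three expectations in \eqref{geom} are therefore equal, which implies
$Z_y=Z_{y'}$ a.s. Thus $\Phi(y)/y$ does not depend on $y$. By analyticity $\Psi$ is linear, and Lemma 2 applies.
$\blacksquare$

\sect{3.2}{Mixtures for which two rows do not suffice.}
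In this subsection $0<\alpha<2$, and $dw$ denotes Lebesgue measure on $\CC$. Call a random exponent $\psi$
{\em homogeneous} if $\sup_{u\neq0}|\psi(u)|/|u|^\alpha<\infty$ a.s., and if the random function
$t\psi(t^{-1/\alpha}\,\cdot\,)$ has the law of $\psi$ for every $t>0$. Our building blocks are exponents of L\'evy's
semistable type.

\head{Lemma 3.} {\em Let $w_0=e^{i\varphi_0}$ with $|\varphi_0|<\theta_\alpha$. There is $\epsilon_0>0$ such that
$u^\alpha\big(w_0+\sum_jz_ju^{i\alpha\xi_j}\big)$, $u>0$, defines an exponent whenever $z_j\in\CC$, $\xi_j\in\RR$ and
$\sum_j|z_j|(1+|\xi_j|)^3\le\epsilon_0$.}

\head{Proof.} For $0<\re\zeta<2$ and real $x\ne0$, let $k_\zeta(x):=-\Gamma(1+\zeta)(ix)^{-1-\zeta}/(2\pi)$, with the
principal branch. There is a constant $d_\zeta\in\CC$ such that
\[
\int_\RR\big(1-e^{iux}+iux\II_{\{|x|\le1\}}\big)k_\zeta(x)\,dx=u^\zeta\II_{\{u>0\}}+id_\zeta u\qquad(u\in\RR).
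\]
For $0<\zeta<1$ this follows from $\int_0^\infty(1-e^{iux})x^{-1-\zeta}dx=-\Gamma(-\zeta)(-iu)^\zeta$ and the
reflection formula. The general case follows by analytic continuation. Hence the Hermitian function equal to
$zu^\zeta$ for $u>0$ has the L\'evy--Khintchine form, with a real drift and the real density $2\re(zk_\zeta)$. Now
\[
2\re(w_0k_\alpha(x))=\frac{\Gamma(1+\alpha)}\pi\sin\Big(\frac{\pi\alpha}2-\varphi_0\operatorname{sgn}x\Big)|x|^{-1-\alpha},
\]
and the sine is positive for both signs of $x$. By Stirling's formula,
$|k_{\alpha+i\alpha\xi}(x)|\le C(1+|\xi|)^3|x|^{-1-\alpha}$. For small $\epsilon_0$ the total density is therefore
positive. $\blacksquare$

\vspace{0.2cm}
The next lemma is the core of the paper. It gives a mixture of nonstable laws whose two-dimensional marginal is that
of a {\em signed} mixture of stable laws. We perturb a stable exponent by an oscillation with uniform phase and random
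frequency. The law of the frequency is chosen so that the leading effect of the oscillation is the bi-Laplacian of a
function of the stable parameter $w$. The higher harmonics are then cancelled by a Neumann series.

\head{Lemma 4.} {\em Let $\theta>0$, $|\varphi_0|+\theta<\theta_\alpha$ and $R>0$, and put
$\CF:=\{re^{i\varphi}:r\ge0,\ |\varphi-\varphi_0|\le\theta\}$. There are a homogeneous random exponent $\psi^*$, which
is a.s.\ not stable, and a real Borel function $\tau$ on $\CC$, with the following properties. The function $\tau$
vanishes outside $\CF\cap\{\re w>R\}$, satisfies $|\tau(w)|\le C(1+|w|)^{-4}$, and}
\begin{equation}\label{match}
Ee^{-\psi^*(u_1)-\psi^*(u_2)}=\int e^{-\psi_{[w]}(u_1)-\psi_{[w]}(u_2)}\,\tau(w)\,dw\qquad(u_1,u_2\in\RR),
\end{equation}
{\em where $\psi_{[w]}$ is the exponent equal to $wu^\alpha$ for $u>0$. In particular $\int\tau=1$.}

\head{Proof.} {\em Step 1: two transforms.} Let $w_0=e^{i\varphi_0}$. For $a,b>0$ write
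$\lambda:=aw_0+b\overline{w_0}$, so that $\re\lambda=(a+b)\cos\varphi_0>0$. For a bounded function $f$ vanishing
outside $\CF$, and for a finite signed measure $N$ on $[0,\infty)\times\RR$, put
\[
\LL f(a,b):=\int e^{-aw-b\overline w}f(w)\,dw,\qquad
\widetilde N(a,b):=\int e^{-\lambda y}(a/b)^{i\xi}\,N(dy\,d\xi).
\]
Integrable functions are identified with measures. Both transforms turn convolutions into products.

The logistic density $1/(4\cosh^2(x/2))$ has c.f.\ $\pi\xi/\sinh\pi\xi$. Apply Fourier inversion and continue
analytically to $x=\log(a/b)+2i\varphi$. For $|\varphi|<\pi/2$ this gives
\begin{equation}\label{logistic}
\frac{ab}{(ae^{i\varphi}+be^{-i\varphi})^2}=\int_\RR(a/b)^{i\xi}\,n_\varphi(\xi)\,d\xi,\qquad
n_\varphi(\xi):=\frac{\xi e^{-2\varphi\xi}}{2\sinh\pi\xi}>0 .
\end{equation}
From now on $N$ is the product of $\delta_0(dy)+(y-2)e^{-y}dy$ and $n_{\varphi_0}(\xi)d\xi$. The first factor has
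Laplace transform $\lambda^2/(1+\lambda)^2$, so
\begin{equation}\label{N}
\widetilde N=\frac{ab}{(1+\lambda)^2}.
\end{equation}
Define $\chi(re^{i\varphi}):=(\theta^2-(\varphi-\varphi_0)^2)^5$ on $\CF\setminus\{0\}$ and $\chi:=0$ elsewhere. This
function is homogeneous of degree $0$ and of class $C^4$ away from the origin. Set
\[
h(y,\xi):=e^{-y/2}\int_{\varphi_0-\theta}^{\varphi_0+\theta}\chi(e^{i\varphi})\,n_\varphi(\xi)\,d\varphi .
\]
In polar coordinates, $\LL\chi=\int\chi(e^{i\varphi})(ae^{i\varphi}+be^{-i\varphi})^{-2}d\varphi$. Hence, by
\eqref{logistic},
\begin{equation}\label{h}
\widetilde h=\frac{ab\,\LL\chi}{\lambda+1/2}.
\end{equation}

{\em Step 2: a linear equation with a positive solution.} Put
\[
\sigma(\xi):=(\pi-2\theta)|\xi|+2\varphi_0\xi,\qquad \omega(y,\xi):=e^{-y/2}(1+|\xi|)^{-5}e^{-\sigma(\xi)} .
\]
The function $\sigma$ is subadditive and positively homogeneous. Also $\sigma(\xi)\ge\sigma_0|\xi|$, where
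$\sigma_0:=\pi-2\theta-2|\varphi_0|>0$. Write $\asymp$ when a ratio is bounded above and below by positive constants.
Then
\[
n_{\varphi_0}(\xi)\asymp(1+|\xi|)e^{-\pi|\xi|-2\varphi_0\xi},\qquad
\int_{-\theta}^\theta(\theta^2-x^2)^5e^{-2x\xi}dx\asymp(1+|\xi|)^{-6}e^{2\theta|\xi|},
\]
and therefore $h\asymp\omega$.

Consider the Banach space of real Borel functions $f$ on $[0,\infty)\times\RR$ with $\|f\|:=\sup|f|/\omega<\infty$. It
embeds continuously in $L^1$. By subadditivity,
\[
\omega(y-y',\xi-\xi')\le\omega(y,\xi)\,e^{y'/2}(1+|\xi'|)^5e^{\sigma(\xi')}\qquad(0\le y'\le y).
\]
Since $n_{\varphi_0}(\xi)e^{\sigma(\xi)}\asymp(1+|\xi|)e^{-2\theta|\xi|}$, the factor multiplying $\omega(y,\xi)$ has
a finite integral $C_1$ with respect to $|N|$. Thus $\|N*f\|\le C_1\|f\|$.

For a small $\eta>0$ and for $j\ge1$ define
\[
\rho(\xi):=\sqrt\eta\,e^{-\sigma(\xi)/2},\qquad (Q_jf)(y,\xi):=j^{-1}\rho(\xi/j)^{2j-2}f(y,\xi/j).
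\]
We have $\rho(\xi/j)^{2j-2}e^{-\sigma(\xi/j)}=\eta^{j-1}e^{-\sigma(\xi)}$ and
$(1+|\xi|/j)^{-5}\le j^5(1+|\xi|)^{-5}$. Hence $\|Q_jf\|\le j^4\eta^{j-1}\|f\|$. The operator
\[
\RF f:=\frac12\sum_{j\ge2}\binom{2j}j\,N^{*(j-1)}*Q_jf
\]
therefore has norm at most $\sum_{j\ge2}4^jj^4(C_1\eta)^{j-1}=O(\eta)$. For small $\eta$ the equation
\begin{equation}\label{eq}
f+\RF f=h
\end{equation}
has a solution with $\|f-h\|=O(\eta)$. Neither $h$ nor $\omega$ depends on $\eta$. So we can fix $\eta$ small enough
that
\[
f>0,\qquad f\asymp\omega,\qquad \rho(\xi)\le\min\{\epsilon_0(1+|\xi|)^{-3},\ \tfrac12\cos\varphi_0\},
\]
with $\epsilon_0$ as in Lemma 3. The function $g:=f/\rho^2$ satisfies $g\asymp e^{-y/2}(1+|\xi|)^{-5}$. In particular
$m_0:=\int g$ is finite and positive.

{\em Step 3: the random exponent.} Let $\phi$ be a $C^\infty$ probability density with compact support in
$\CF\cap\{\re w>R\}$. Take $V$ with density $\phi$, $(Y,\Xi)$ with density $g/m_0$, $Z$ standard exponential, and
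$\Theta$ uniform on $[0,2\pi]$, these four being independent. Define
\[
\Psi^*(s):=s\big\{V+w_0Y+Z\big(w_0+\rho(\Xi)e^{i\Theta}s^{i\Xi}\big)\big\},\qquad
\psi^*(u):=\Psi^*(u^\alpha)\qquad(s,u>0),
\]
and $\Psi^*(0):=0$. By Lemma 3, $\psi^*$ is an exponent. Rescaling only shifts $\Theta$ by a multiple of $\Xi$, so
$\psi^*$ is homogeneous. Almost surely $\re\psi^*(u)/u^\alpha$ is a nonconstant periodic function of $\log u$, so
$\psi^*$ is not stable, of any index.

{\em Step 4: the two-dimensional c.f.} Let $K(a,b):=E\exp\{-\Psi^*(a)-\overline{\Psi^*(b)}\}$. For $a,b>0$ and given
$\Xi=\xi$, integration over $Z$ and $\Theta$ produces the factor
\[
\frac1{2\pi}\int_0^{2\pi}\frac{dx}{1+\lambda+\rho(\xi)(e^{ix}a^{1+i\xi}+e^{-ix}b^{1-i\xi})}
=\frac1{1+\lambda}\sum_{j\ge0}\binom{2j}j\Big(\frac{ab}{(1+\lambda)^2}\Big)^j\rho(\xi)^{2j}(a/b)^{ij\xi}.
\]
The expansion converges uniformly in $\xi$, because $\rho(\xi)(a+b)\le\frac12|1+\lambda|$. A change of variable shows
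that
\[
\iint e^{-\lambda y}\rho(\xi)^{2j}(a/b)^{ij\xi}g(y,\xi)\,dy\,d\xi=\widetilde{Q_jf}\qquad(j\ge1).
\]
Since $Q_1f=f$, equation \eqref{eq} gives
$\sum_{j\ge1}\binom{2j}j\widetilde N^j\,\widetilde{Q_jf}=2\widetilde N\widetilde h$. Together with \eqref{N} and
\eqref{h}, this yields
\begin{equation}\label{K}
m_0K(a,b)=\frac{\LL\phi}{1+\lambda}\iint e^{-\lambda y}g(y,\xi)\,dy\,d\xi
+\frac{2(ab)^2\LL(\chi*\phi)}{(1+\lambda)^3(\lambda+1/2)} .
\end{equation}

Let $\Delta$ be the Laplacian in $w$. Then $\Delta e^{-aw-b\overline w}=4ab\,e^{-aw-b\overline w}$. The function
$\chi*\phi$ is smooth, has bounded derivatives of all orders, and is supported in $\CF\cap\{\re w>R\}$, where
$e^{-aw-b\overline w}$ decays exponentially. Integration by parts gives
\[
16(ab)^2\LL(\chi*\phi)=\LL\big(\Delta^2(\chi*\phi)\big).
\]
For large $|w|$, $\Delta^2(\chi*\phi)(w)=((\Delta^2\chi)*\phi)(w)=O(|w|^{-4})$, by homogeneity of $\chi$.

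The remaining factors in \eqref{K} are Laplace transforms, at $\lambda$, of finite measures on $[0,\infty)$ with
exponential tails. Multiplying by such a factor amounts to convolving with the image of that measure under
$y\mapsto yw_0$. This preserves both the support condition and the bound $C(1+|w|)^{-4}$. Hence $K=\LL\tau$ for a real
function $\tau$ with the stated support and decay. By dominated convergence, $K(a,b)=\LL\tau(a,b)$ for all $a,b\ge0$.
This is \eqref{match} for $u_1u_2\le0$.

Finally, $E\exp(ze^{i\Theta})=1$ for every $z\in\CC$. Thus, for $a,b\ge0$,
\[
Ee^{-\Psi^*(a)-\Psi^*(b)}=Ee^{-(a+b)(V+w_0Y+w_0Z)}=K(a+b,0)=\LL\tau(a+b,0).
\]
This is \eqref{match} for $u_1,u_2\ge0$. The case $u_1,u_2\le0$ follows by conjugation. $\blacksquare$

\vspace{0.2cm}
The last lemma turns two different limits into one divergent array, by letting the L\'evy measure alternate between
them at random, widely separated scales.

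\head{Lemma 5.} {\em Let $\psi^0$ and $\psi^1$ be homogeneous random exponents with $M_k(\psi^0)=M_k(\psi^1)$. Take
$a_n=0$ and $b_n=n^{1/\alpha}$. There is an exchangeable array for which $(S_{1n},\dots,S_{kn})$ converges in law to
$M_k(\psi^0)$, while both $M(\psi^0)$ and $M(\psi^1)$ are limits in law of subsequences of $({\bf S}_n)$.}

\head{Proof.} Realize $\psi^0$ and $\psi^1$ on one probability space, and read their superscripts modulo $2$. Since
$\alpha<2$, they have no Gaussian part. For each $r>0$ write
\begin{equation}\label{LK}
\psi^j(u)=-iu\,d^j(r)+\int\big(1-e^{iux}+iux\II_{\{|x|\le r\}}\big)\nu^j(dx).
\end{equation}
Then $d^j(r')-d^j(r)=\int_{r<|x|\le r'}x\,\nu^j(dx)$ for $r<r'$. Average $\re\psi^j$ over $[0,1/r]$, and then put
$u=1/r$ in \eqref{LK}. This gives
\begin{equation}\label{bounds}
\int\min(1,x^2/r^2)\,\nu^j(dx)\le Cr^{-\alpha},\qquad |d^j(r)|\le Cr^{1-\alpha}\qquad(r>0).
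\end{equation}
In this proof $C$ denotes a finite r.v.\ which may change from line to line.

Let $r_0=0$. For $j\ge1$ let $\log r_j$ be uniform on $[4^j,2\cdot4^j]$, the sequence $(r_j)$ being independent of
$(\psi^0,\psi^1)$. Let $\nu$ be equal to $\nu^j$ on $\{r_j<|x|\le r_{j+1}\}$ for each $j\ge0$, with one extra atom for
each $j\ge1$. This atom has mass $|e_j|/r_j$ and sits at $r_j\operatorname{sgn}e_j$, where
$e_j:=d^j(r_j)-d^{j-1}(r_j)$. The masses are at most $Cr_j^{-\alpha}$, and $r_{j+1}\ge2r_j$. So $\nu$ also satisfies
the first bound in \eqref{bounds}.

Let $\psi$ be the exponent of the form \eqref{LK} with L\'evy measure $\nu$ and $d(1)=d^0(1)$. The extra atoms ensure
that $d(r)=d^j(r)$ for $r_j\le r<r_{j+1}$. Define $J=J_n$ by $r_J\le b_n<r_{J+1}$. Comparing the two representations
at $r=b_n$, we find
\[
n\,|\psi(u/b_n)-\psi^{J}(u/b_n)|\le C\big\{u^2(r_J/b_n)^{2-\alpha}+(b_n/r_{J+1})^\alpha\big\}.
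\]
The right side tends to zero in probability, because $\min_{j\ge1}|\log r_j-\log b_n|\to\infty$ in probability.

Let the $X_{ij}$ be conditionally i.i.d.\ with c.f.\ $e^{-\psi}$. By independence and homogeneity, each
finite-dimensional c.f.\ of ${\bf S}_n$ differs by $o(1)$ from that of
\[
p_nM(\psi^0)+(1-p_n)M(\psi^1),\qquad p_n:=P(J_n\text{ is even}).
\]
This proves the convergence of $k$ rows. When $2\cdot4^j<\log b_n<4^{j+1}$ we have $J_n=j$ a.s. So $p_n$ takes each of
the values $0$ and $1$ infinitely often. $\blacksquare$

\head{Theorem 3.} {\em Let $M(\psi_0)$ be a strict stable mixture of index $\alpha\in(0,2)$, and let $\mu$ be the law
of $W$. Suppose that, for some positive $\epsilon,\theta,R$ and some $\varphi_0$,}
\begin{equation}\label{dom}
\mu(dw)\ge\epsilon\,|w|^{-4}dw\qquad\text{on }\{|w|>R,\ |\arg w-\varphi_0|\le\theta\}.
\end{equation}
{\em Then two rows do not suffice. More precisely, with $a_n=0$ and $b_n=n^{1/\alpha}$:}
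\begin{itemize}
\item[(a)] {\em There is an exchangeable array such that $(S_{1n},S_{2n})$ has exactly the law $M_2(\psi_0)$ for every
$n$, while the law of ${\bf S}_n$ does not depend on $n$ and is not a mixture of i.i.d.\ stable sequences.}
\item[(b)] {\em There is an exchangeable array such that $(S_{1n},S_{2n})$ converges in law to $M_2(\psi_0)$, while
$(S_{1n},S_{2n},S_{3n})$ does not converge in law.}
\end{itemize}

\head{Proof.} Since $\mu$ is carried by $\Sigma_\alpha$, we may reduce $\theta$ so that
$|\varphi_0|+\theta<\theta_\alpha$. Take $\psi^*$ and $\tau$ from Lemma 4. By \eqref{dom}, for small $p\in(0,1)$,
\[
\mu'(dw):=\frac{\mu(dw)-p\,\tau(w)\,dw}{1-p}
\]
is a probability measure on $\Sigma_\alpha$. Let $\psi_1$ be distributed as $\psi^*$ with probability $p$, and
otherwise as $\psi_{[W']}$ with $W'$ of law $\mu'$. Then $\psi_1$ is homogeneous, and $M_2(\psi_1)=M_2(\psi_0)$ by
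\eqref{match}.

If the $X_{ij}$ are conditionally i.i.d.\ with c.f.\ $e^{-\psi_1}$, then ${\bf S}_n$ has law $M(\psi_1)$ for every
$n$. The de~Finetti measure of this law is unique and gives mass $p$ to nonstable laws. This proves (a). Theorem 1,
applied to this array, shows that $M_3(\psi_1)\ne M_3(\psi_0)$. Since $\psi_0$ is also homogeneous, Lemma 5 with $k=2$
gives (b). $\blacksquare$

\head{Example 2.} Let $0<\alpha<2$, $\kappa=0$ and $q>0$, and let $W$ have density proportional to
$(1+|w|^2)^{-1-q/2}$ on $\Sigma_\alpha$. Then $P(|W|>x)=(1+x^2)^{-q/2}$. By Example 1 and Theorems 1--3, the least
number of rows that suffices is two if $q>2$, and three if $q\le2$. For $\alpha=1$ this is the Cauchy model with a
folded bivariate Student prior on scale and location. The case $q=2$ shows that $o(x^{-2})$ cannot be weakened to
$O(x^{-2})$ in Theorem 2(i). $\blacksquare$

\sect{4.}{Sums of exchangeable r.v.'s.}
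For a single exchangeable sequence $(X_j)_{j\ge1}$, consecutive blocks play the role of rows. Put
\[
T_n(t):=\frac1{b_n}\sum_{j\le nt}\Big(X_j-\frac{a_n}n\Big)\qquad(t\ge0).
\]

\head{Corollary 1.} {\em Let $M(\psi_0)$ be a nondegenerate stable mixture of index $\alpha$, and let $T$ be,
conditionally on $\psi_0$, a L\'evy process with exponent $\psi_0$. Suppose that $(T_n(1),T_n(2),T_n(3))$ converges in
law to $(T(1),T(2),T(3))$. Then all finite-dimensional laws of $T_n$ converge to those of $T$, and
$b_{\lfloor nt\rfloor}/b_n\to t^{1/\alpha}$ for every $t>0$. The two times $1$ and $2$ are enough under the hypotheses
of} Theorem 2, {\em and are not enough under those of} Theorem 3.

\head{Proof.} The increments $T_n(i)-T_n(i-1)$, $i\ge1$, have the law of ${\bf S}_n$ for an array with the same $p^*$.
Along a subsequence as in Lemma 1, formula \eqref{powers} shows that the finite-dimensional laws of $T_n$ converge to
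those of a mixed L\'evy process with exponent $\psi$. By the proofs of Theorems 1 and 2, $\psi$ has the law of
$\psi_0$. The limit of $b_{\lfloor nt\rfloor}/b_n$ is the slope of the increasing affine map which takes $M_1(\psi_0)$
to $M_1(t\psi_0)$, namely $t^{1/\alpha}$. The negative assertion follows from Theorem 3(b). $\blacksquare$

\vspace{0.2cm}
In particular, Theorem 2(ii) covers the symmetric scale mixtures in Theorems 9--11 of \cite{FLR}. For these, joint
convergence of $T_n(1)$ and $T_n(2)$ to the mixture makes the whole array converge, with no hypothesis on the
conditional tails.

\sect{5.}{Final remarks.}
The stable form of the limit is essential in Theorem 1. This follows from Lemmas 3 and 5, combined with the classical
example, going back to Bernstein, of $k+1$ dependent signs any $k$ of which are independent.

\head{Proposition 1.} {\em For every $k\ge1$ and $\alpha\in(0,2)$ there is an exchangeable array such that, with
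$a_n=0$ and $b_n=n^{1/\alpha}$, the first $k$ row sums converge jointly in law and the first $k+1$ do not.}

\head{Proof.} Let $\phi$ be smooth with period $k+1$, positive on $(0,1)$ and zero on $[1,k+1]$. Let $U$ be uniform on
$[0,k+1]$ and independent of random signs $\varepsilon_0,\dots,\varepsilon_k$. By Lemma 3, applied to the Fourier
series of $\phi$,
\[
|u|^\alpha\Big\{1+\eta\sum_{j=0}^k\varepsilon_j\,\phi(\alpha\log|u|-j+U)\Big\}
\]
is a homogeneous random exponent for small $\eta>0$. Call it $\psi^0$ when the signs are independent and fair, and
$\psi^1$ when they are conditioned to have product $1$. Given $U$, its value at any point involves at most one sign.
Hence $M_k(\psi^0)=M_k(\psi^1)$. At $u_l=e^{l/\alpha}$, $l=0,\dots,k$, the c.f.'s of $M_{k+1}(\psi^1)$ and
$M_{k+1}(\psi^0)$ differ by
\[
(-1)^{k+1}E\prod_{l=0}^k\exp(-e^l)\sinh\big(\eta e^l\phi(U-\lfloor U\rfloor)\big)\ne0 .
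\]
Lemma 5 completes the proof. $\blacksquare$

\vspace{0.2cm}
Theorems 2 and 3 of \cite{FLR} assert that every nondegenerate limit of ${\bf S}_n$ is a mixture of stable laws. Our
Theorem 3(a) shows that this cannot hold as stated. The step at fault is formula (12) there, which infers an almost
sure identity between random c.f.'s from the equality of their expectations. None of our proofs uses those assertions,
since we take the stable form of the limit as a hypothesis.

One question remains open. Some mixing measures satisfy neither condition of Theorem 2 nor condition \eqref{dom}, for
instance heavy-tailed measures carried by two rays. For these, three rows suffice by Theorem 1, but we do not know when
two do.

\end{document}
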